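# Causal Coarsening at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fundamental Causal Coarsening Theorem of Chalupka, Perona and Eberhardt (2016) says that, in almost every finite system, micro-states with exactly the same observational behavior have the same causal behavior. Clustering algorithms, however, group states that are only approximately alike. We prove a quantitative coarsening theorem that covers all clusterings simultaneously, allows continuous causes and effects, and does not depend on the number of micro-states. The mechanisms are arbitrary subject to an overlap condition, and only the distribution of a $K$-state confounder is random. For most pairs within any clustering into $S$ macro-states, causal distance exceeds observational distance by a factor of at most $\tilde O(KS)$ for causes, up to a small additive term, and $O(\sqrt K S)$ for effects. Both factors are optimal, the first up to logarithms. We deduce an error bound for experiment design, and show that exact coarsening extends to continuous causes below a sharp dimension threshold.

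## 1 INTRODUCTION

Causal feature learning builds macro-variables from micro-level measurements in two stages. It first clusters the values of a cause $I$ by the observational distribution $P(J\mid I)$ of an effect $J$. It then performs one experiment per cluster. The justification is the Causal Coarsening Theorem of Chalupka et al. (2015), extended to macro-effects by Chalupka et al. (2016): outside a set of models of measure zero, each observational class lies inside a causal class.

Later versions fix the causal and confounding partitions (Chalupka et al., 2017), introduce utilities (Kinney and Watson, 2020), or bin a continuous outcome (Huang et al., 2025). All are measure-zero statements about exact equalities. They give no bound on the causal error of a cluster whose members agree only to within $\varepsilon$. This article supplies such a bound, in three steps:

1. We bound causal distance by observational distance, for both causes and effects, uniformly over all clusterings with a given number of cells.
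2. We show that one experiment per cell suffices when $KS\varepsilon$ is small, up to logarithms. Here $K$ counts confounder states, $S$ counts cells and $\varepsilon$ is the observational error. We also obtain exact coarsening for systems with uncountably many observational classes.
3. We construct systems showing that the thresholds in these results cannot be improved, apart from logarithms.

### 1.1 A Motivating Example: A Confounded Neuron

Suppose we record the images an animal sees and whether a neuron fires. The animal's hidden state of arousal affects both where it looks and how the neuron responds. We find that $S$ groups of images predict the firing probability to within $\varepsilon$. Are images in the same group causally interchangeable?

Small $\varepsilon$ alone is no evidence. Rounding the firing probability always produces such a grouping with about $1/\varepsilon$ groups, however confounded the system is. Nor is it enough that any given pair of images is unlikely to agree by accident. There are astronomically many pairs, and the clustering algorithm searches for those that agree.

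Our theorem says that, for a fixed number of arousal states, rounding is essentially the only obstacle. For most distributions of arousal, every grouping that beats rounding by a suitable polylogarithmic factor is approximately causal.

## 2 APPROXIMATE MACRO-CAUSES AND -EFFECTS

We use the generative model of Chalupka et al. (2016), without its restriction to finitely many micro-states.

### 2.1 The Generative Model

Let $\mathcal I$ and $\mathcal J$ be standard Borel spaces. A hidden variable $H\in\{1,\dots,K\}$, with $K\ge2$, has distribution $\gamma$. Given $H=h$, the cause $I$ has density $\beta_h(i)$ with respect to a common measure. Given $I=i$ and $H=h$, the effect $J$ has distribution $\alpha_h(i)$. We call $(\alpha,\beta)$ the *mechanisms*.

**Definition 1 (Overlap).** The mechanisms have *overlap* $\Lambda$ if $0<\beta_h(i)\le\Lambda\beta_{h'}(i)$ for all $i,h,h'$.

Some such condition is necessary. If $I=H$, observations reveal nothing about $\alpha_h(i)$ for $h\ne i$.

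Put $b_h(i)=\beta_h(i)/\min_{h'}\beta_{h'}(i)\in[1,\Lambda]$. The observational and manipulated distributions are

$$
P(J\mid i)=\frac{\sum_h\gamma_hb_h(i)\alpha_h(i)}{\sum_h\gamma_hb_h(i)},\qquad
P(J\mid \mathrm{man}(i))=\sum_h\gamma_h\alpha_h(i).
$$

### 2.2 Distances and Clusterings

Fix probability measures $\mu$ on $\mathcal I$ and $\nu$ on $\mathcal J$. They specify how much each micro-state matters.

**Definition 2 (Observational and Causal Distance).** For causes, use total variation distance:

$$
d_o(i,i')=\mathrm{TV}\big(P(J\mid i),P(J\mid i')\big).
$$

For effects, assume that the $\alpha_h(i)$ have jointly measurable densities $\alpha_h(j\mid i)$ with respect to a common measure, and that these are $\mu$-integrable in $i$ for each $j$. Put

$$
d_o(j,j')=\int|p(j\mid i)-p(j'\mid i)|\,\mu(di).
$$

In both cases, define $d_c$ by replacing conditioning on a cause with its manipulation.

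In a finite system with $\mu$ of full support, $d_o=0$ and $d_c=0$ define the observational and fundamental causal partitions of Chalupka et al. (2016).

**Definition 3 (Within-Cell Pair, Clusterable Mass).** Given a finite measurable partition $\Pi$ of $\mathcal I$, a *within-cell pair* is obtained by drawing $i\sim\mu$ and then drawing $i'$ from $\mu$ conditioned on the cell of $i$. The *clusterable mass* of $R\subset\mathcal I^2$ is

$$
W_S(R)=\sup_{|\Pi|\le S}\ \sum_{A\in\Pi}\frac{\mu^2(R\cap A^2)}{\mu(A)},
$$

where $\mu^2=\mu\otimes\mu$ and null cells are omitted. On $\mathcal J$ we use the same definitions with $\nu$.

Thus $W_S(R)$ is the largest probability with which any $S$-cell clustering can place a within-cell pair in $R$.

## 3 LEARNING CAUSAL STRUCTURE FROM APPROXIMATE CLUSTERS

From now on $\alpha,\beta,\mu,\nu$ are fixed, and $\gamma$ is uniform on the simplex. The letter $C$ denotes constants that depend only on $\Lambda$, and $c$ denotes an absolute constant.

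### 3.1 The Quantitative Coarsening Theorem

**Theorem 4 (Quantitative Causal Coarsening).** *For all mechanisms with overlap $\Lambda$, all $S\ge1$ and all $\lambda\ge2$:*

1. *The set $V_{\mathcal I}=\{(i,i'):d_c>\lambda d_o+1/\lambda\}$ satisfies*
$$
\mathbb E_\gamma W_S(V_{\mathcal I})\le C\left(\frac{KS}{\lambda}\right)^{1/3}\log^c\lambda .
$$
2. *The set $V_{\mathcal J}=\{(j,j'):d_c>\lambda d_o\}$ satisfies*
$$
\mathbb E_\gamma W_S(V_{\mathcal J})\le\left(\frac{12\Lambda\sqrt K\,S}{\lambda}\right)^{1/2}.
$$

The proof is in Sections 6 and 7. The supremum over partitions is inside the expectation, so the clustering may depend arbitrarily on $\gamma$ or on data.

A prior on $\gamma$ with density at most $A$ relative to the uniform one multiplies both bounds by $A$. Part 1 also holds for $\mu=P(I)$, although this measure depends on $\gamma$. It is within a factor $\Lambda$ of $P(I\mid H=1)$, which changes $W_S$ by at most a factor $\Lambda^3$.

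To recover the earlier theorem, take finite spaces with all $\beta_h(i)>0$, uniform $\mu$ and $\nu$, and $S=1$. Letting $\lambda\to\infty$ shows that, for almost every $\gamma$, no pair of causes or effects has $d_o=0<d_c$. Integrating over the mechanisms gives both parts of the Fundamental Causal Coarsening Theorem.

Here "measure zero" refers to Lebesgue measure on $(\alpha,\beta,\gamma)$. One cannot instead condition on a table $P(I,J)$ with an exact tie. For $K=2$,

$$
P(J\mid\mathrm{man}(i))-P(J\mid i)=\big(P(H=1)-P(H=1\mid i)\big)\big(\alpha_1(i)-\alpha_2(i)\big).
$$

For a fixed positive table this is a rational function of the free parameters $P(H\mid I,J)$. It can be made zero at one of two tied causes and nonzero at the other. Hence almost all those parameters break the tie causally.

### 3.2 Experiment Design

For a partition $\Pi$ of $\mathcal I$, let $D_o(\Pi)$ and $D_c(\Pi)$ be the means of $d_o$ and $d_c$ over a within-cell pair.

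**Corollary 5 (One Experiment per Cell).** *Let $0<\varepsilon\le1/2$ and $0<\eta<1$. With probability at least $1-\eta$ over $\gamma$, every partition with at most $S$ cells and $D_o(\Pi)\le\varepsilon$ satisfies*

$$
D_c(\Pi)\le\frac C\eta\,(KS\varepsilon)^{1/4}\log^c(1/\varepsilon).
$$

*Proof.* Since $d_c\le1$, we may assume $KS\varepsilon\le1$, and we have

$$
D_c(\Pi)\le\lambda\varepsilon+1/\lambda+W_S(V_{\mathcal I}).
$$

Take $\lambda=(KS)^{1/4}\varepsilon^{-3/4}\in[2,1/\varepsilon]$. Apply Theorem 4 and Markov's inequality. ∎

Suppose a predictor that is constant on each of $S$ cells fits $P(J\mid i)$ with mean total variation error $\varepsilon/2$. Then $D_o\le\varepsilon$. Draw one representative from $\mu$ within each cell, and use its manipulated distribution for the whole cell. The expected error on a new $i\sim\mu$ is $D_c$, plus at most the error of estimating those $S$ distributions.

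### 3.3 Exact Coarsening for Continuous Causes

The *lower box dimension* of a metric space is $\liminf_k k^{-1}\log_2N_k$, where $N_k$ is the least number of closed balls of radius $2^{-k}$ that cover it.

**Corollary 6 (Coarsening Below Dimension One).** *For almost every $\gamma$ the following holds. If $\{P(J\mid i):i\in\mathcal I\}$ has lower box dimension less than one in total variation, then, after removing a $\mu$-null set, the causal partition of $\mathcal I$ coarsens the observational partition.*

*Proof.* Fix a rational $d\in(0,1)$. Apply Corollary 5 with $\varepsilon=2^{-k}$, $S=\lceil2^{dk}\rceil$ and $\eta=k^{-2}$. The resulting bounds $e_k$ on $D_c$ are summable. By the Borel–Cantelli lemma, almost surely they hold for all large $k$. This is true simultaneously for all such $d$.

Suppose the dimension is less than $d$. For infinitely many $k$, a covering by balls gives a partition with at most $\lceil2^{dk}\rceil$ cells and $D_o\le2^{-k}$, whose cells are unions of observational classes. By averaging, we can choose one representative per cell so that the representative $r_k(i)$ of $i$ satisfies $\int d_c(i,r_k(i))\,d\mu\le e_k$.

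Hence $d_c(i,r_k(i))\to0$ along these $k$ for almost every $i$. Two such points in one observational class share all their representatives, so their causal distance is zero. ∎

## 4 THE LIMITS OF COARSENING

**Theorem 7 (Sharpness).** *For every $K\ge2$, each of the following holds for some system with overlap $3$, on a set of $\gamma$ of probability at least $1/2$.*

1. *For every $S$, some $S$-cell partition of $\mathcal I$ has $d_o\le1/(KS)$ on all within-cell pairs, while $d_c+d_o\ge1/216$ on at least $3/8$ of them. Moreover, $\{P(J\mid i)\}$ has dimension one and the conclusion of Corollary 6 fails.*
2. *For every $S$, some $S$-cell partition of $\mathcal J$ has $d_o\le1/(\sqrt KS)$ on all within-cell pairs, while $d_c+d_o\ge1/216$ on at least $3/8$ of them.*

The constructions are in Section 8. They give

$$
\begin{aligned}
\mathbb E W_S(V_{\mathcal I})&\ge 3/16 &&\text{for }1000\le\lambda\le KS/1000,\\
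\mathbb E W_S(V_{\mathcal J})&\ge 3/16 &&\text{for }2\le\lambda\le \sqrt K S/1000.
\end{aligned}
$$

So the threshold for $\lambda$ in Theorem 4 is optimal up to logarithms for causes, and up to a constant for effects. Likewise, Corollary 5 cannot be extended to $KS\varepsilon\approx1$, and Corollary 6 cannot be extended to dimension one.

## 5 DISCUSSION AND CONCLUSION

The causal reliability of an observational clustering is governed by its number of macro-states, its accuracy and the size of the confounder. The number of micro-states plays no role.

The guarantee has limits. It concerns most within-cell pairs and most confounder distributions. It also needs overlap, which can be poor for high-dimensional causes. We have not optimized the dependence on $\Lambda$, and we do not claim that the exponents $1/3$ and $1/4$ or the logarithms are optimal. Our sharpness claims concern the thresholds.

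Uhler et al. (2013) studied the analogous passage from exact to approximate violations of faithfulness. Huang et al. (2025) obtain approximate partitions from a regularity lemma, but do not bound causal error by observational error. Corollary 6 is related to results on almost surely injective linear projections (Barański et al., 2023; Tasso, 2025).

Our proof borrows several ideas. Its one deep input is the curve-cutting theorem of Sharir and Zahl (2017). Counting near-tangencies by random sampling follows Wolff (2000). Perturbing near-tangencies into double crossings, and combining their count with a transversality estimate, follows Pramanik et al. (2022). Their curvature hypothesis can fail for our curves, so we prove the estimate we need directly. We also use random circles as in Kane (2011), Cauchy projections as in Indyk (2006), and degree peeling as in Parnas and Ron (2007).

## 6 SUPPLEMENTARY MATERIAL: QUANTITATIVE COARSENING OF CAUSES

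We move $\gamma$ along a random path, which turns each micro-cause into a plane curve. Lemma 8 shows that a causal difference between two causes appears in the values or the first two derivatives of their curves. Lemma 9 shows that a clustering can rarely gather many pairs whose values are much closer than those derivatives.

The functional $W_S$ is monotone, subadditive and continuous along increasing unions. Its supremum can be restricted to cells from a countable generating algebra, so it is measurable in any parameter on which $R$ depends measurably. We also have

$$
W_S(R)\le\sqrt{S\mu^2(R)},\tag{1}
$$

$$
W_S(R)\le2\mu(U)\quad\text{if every pair in $R$ has an endpoint in $U$.}\tag{2}
$$

For (1), each summand in Definition 3 is at most $\sqrt{\mu^2(R\cap A^2)}$, and Cauchy–Schwarz applies. For (2), both members of a within-cell pair have law $\mu$.

### 6.1 Two Derivatives Detect a Causal Difference

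**Lemma 8.** *Let $z\in(\mathbb R^2)^K$ be a unit vector with all $\gamma_h=|z_h|^2>0$. Let $w$ be a uniformly random unit vector orthogonal to $z$, and put $g_h(s)=|z_h+sw_h|^2$. For $a,a'\in\mathbb R^K$ and $b,b'\in[1,\Lambda]^K$, define*

$$
F(s)=\frac{\sum g_h(s)b_ha_h}{\sum g_h(s)b_h}-\frac{\sum g_h(s)b'_ha'_h}{\sum g_h(s)b'_h}.
$$

*With probability at least $0.9$,*

$$
\Big|\sum_h\gamma_h(a_h-a_h')\Big|\le|F(0)|+CK\big(|F'(0)|+|F''(0)|\big).
$$

*Proof.* Let $o,o'$ be the values of the two fractions at $s=0$. Put

$$
p_h=\frac{b_h}{\sum_k\gamma_kb_k}\in[1/\Lambda,\Lambda],\qquad u_h=p_h(a_h-o).
$$

Define $p',u'$ likewise, and set $e=u-u'$ and $q=p-p'$. Write $\hat u=(\sqrt{\gamma_h}u_h)_h$, and similarly $\hat e$ and $\hat q$. All three lie in $V=\{x\in\mathbb R^K:\sum\sqrt{\gamma_h}x_h=0\}$.

We have

$$
(a_h-o)-(a'_h-o')=\frac{e_h}{p'_h}-\frac{u_hq_h}{p_hp'_h}.
$$

By Cauchy–Schwarz,

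$$
\Big|\sum_h\gamma_h(a_h-a'_h)\Big|\le|F(0)|+\Lambda\|\hat e\|+\Lambda^2\|\hat u\|\|\hat q\|.\tag{3}
$$

Rotate each copy of $\mathbb R^2$ so that $z_h=(\sqrt{\gamma_h},0)$, and write $w_h=(x_h,y_h)$. Then $(x,y)$ is uniform on the unit sphere of $V\times\mathbb R^K$. Also $g(s)=\gamma+sv_1+s^2v_2$, where $v_{1,h}=2\sqrt{\gamma_h}x_h$ and $v_{2,h}=x_h^2+y_h^2$.

At weights $\gamma+v$, the first fraction equals $o+(u\cdot v)/(1+p\cdot v)$. Expanding both fractions gives

$$
F'(0)=2\langle\hat e,x\rangle,\qquad \tfrac12F''(0)=A(x,y)-F'(0)\,(p'\cdot v_1),
$$

where

$$
A(x,y)=\sum_he_h(x_h^2+y_h^2)-4\langle\hat u,x\rangle\langle\hat q,x\rangle .
$$

Since $|p'\cdot v_1|\le2\Lambda$, we get $|A(w)|\le C(|F'(0)|+|F''(0)|)$.

Some unit vector $x_*\in V$ satisfies $|\langle\hat u,x_*\rangle\langle\hat q,x_*\rangle|\ge\|\hat u\|\|\hat q\|/2$: bisect the smaller of the angles between $\hat u$ and $\pm\hat q$. Therefore

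$$
|A(0,x_*)-A(x_*,0)|\ge2\|\hat u\|\|\hat q\|.
$$

So the quadratic form $A$ on $V\times\mathbb R^K$ has an eigenvalue of modulus at least $\|\hat u\|\|\hat q\|$.

Write $w=G/\|G\|$, with $G=(G_x,G_y)$ standard Gaussian on $V\times\mathbb R^K$. Each of the following fails with probability at most $0.02$:

$$
\|G\|^2\le100K,\qquad|\langle\hat e,G_x\rangle|\ge10^{-2}\|\hat e\|,\qquad|A(G)|\ge10^{-4}\|\hat u\|\|\hat q\|.
$$

The first follows from Markov's inequality and the second from the bound on the Gaussian density. For the third, diagonalize $A$ and condition on all coordinates except the one belonging to that eigenvalue. A $\chi^2_1$ variable has decreasing density, so it lies in a given interval of length $2\cdot10^{-4}$ with probability at most $\Pr(\chi_1^2\le2\cdot10^{-4})<0.02$.

When all three hold, $\|\hat e\|\le C\sqrt K|F'(0)|$ and $\|\hat u\|\|\hat q\|\le CK|A(w)|$. Substitute these into (3). ∎

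### 6.2 Clustering a Family of Curves

We use the following published result.

**Cutting Theorem (Sharir and Zahl, 2017, Theorem 1.1).** *Any $n$ algebraic plane curves of degree at most $D$, no two sharing a component, can be cut into $O_D(n^{3/2}\log^{O_D(1)}n)$ Jordan arcs so that any two arcs meet in at most one point.*

The arcs are open, and each curve is a union of arcs and finitely many points.

Let $(f_i)_{i\in\mathcal I}$ be a measurable family of functions $f_i=P_i/B_i$. Here $P_i$ and $B_i$ are real polynomials of degree at most two, with

$$
1+s^2\le B_i(s)\le\Lambda(1+s^2)\qquad(s\in\mathbb R).
$$

For a pair $(i,i')$ and a time $t\in[0,1]$, write

$$
\Delta=f_i-f_{i'},\qquad \delta_k=|\Delta^{(k)}(t)|,\qquad M=\max_{0\le k\le4}\delta_k.
$$

**Lemma 9.** *For $2\le\kappa\le N$, let*

$$
R_t=\{(i,i'):\delta_1+\delta_2>\kappa\delta_0,\ \ 1/N\le M\le N\}.
$$

*Then*

$$
\int_0^1W_S(R_t)\,dt\le C(S/\kappa)^{1/3}\log^cN.
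$$

*Proof.* Put $\theta=(S/\kappa)^{1/3}$. We may assume $\theta\le1$. We sort the pairs into types, prove two estimates for each type, and combine them.

**(i) Types.** Write $\Delta=Q/B$, where $B=B_iB_{i'}$ and $\deg Q\le4$. On $[-1,2]$, the functions $B$ and $1/B$ and their first five derivatives are bounded by $C$. The Taylor coefficients of $Q=\Delta B$ at $t$ are therefore at most $CM$ in modulus. It follows that

$$
\sup_{[-1,2]}|\Delta^{(5)}|\le C_1M\tag{4}
$$

for some $C_1=C_1(\Lambda)\ge1$. Fix a power of two $\rho_0\le1/(100C_1)$. Powers of two may have negative exponents throughout.

Say that $m\in\{0,\dots,4\}$ *dominates* at radius $\rho$ if $\delta_m\rho^m>100\,\delta_k\rho^k$ for all $k\ne m$ in $\{0,\dots,4\}$. If no index dominates, two nonzero terms are within a factor $100$ of each other. For each of the ten pairs of indices, this confines $\rho$ to an interval whose endpoints have ratio at most $10^4$. Such an interval contains at most $14$ powers of two. So some index dominates at all but at most $140$ powers of two.

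Call a power of two *admissible* if it lies in $[\kappa^{-1/2},\rho_0]$. Give each pair in $R_t$ a type as follows.

- If no $m\ge2$ dominates at any admissible radius, the type is *transversal*, and we put $\ell=1$.
- Otherwise, let $\ell$ be the least admissible radius at which some $m\ge2$ dominates. Put $v=\delta_m\ell^2$, and let $u$ be the power of two in $(v/5,2v/5]$. The type is $(\ell,m,u)$.

In the second case,

$$
N\ge v\ge\delta_m\ell^m\ge M\ell^4\ge N^{-3}.
$$

So there are at most $C\log^2N$ types. The type does not depend on the order of the pair. By subadditivity, it suffices to treat one type. Let $R'_t$ be the set of pairs of that type at time $t$.

**(ii) A pair has a given type only briefly.** We claim that, for every pair,

$$
\big|\{t\in[0,1]:(i,i')\in R'_t\}\big|\le\frac{C}{\kappa\ell}.\tag{5}
$$

If this set is nonempty, then $Q\not\equiv0$, and $QB$ has at most eight complex zeros counted with multiplicity. Let $r$ be the distance from a time $t$ in the set to the nearest zero. It suffices to prove $r\le C/(\kappa\ell)$, and we may assume $r>0$.

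The logarithmic derivative $\Delta'/\Delta$ is a sum of at most eight terms $\pm1/(t-\zeta)$. Since $\Delta''/\Delta=(\Delta'/\Delta)^2+(\Delta'/\Delta)'$, we get

$$
\delta_1\le8\delta_0/r,\qquad\delta_2\le72\delta_0/r^2.
$$

Thus $\kappa<8/r+72/r^2$, which gives $r\le16\kappa^{-1/2}$. This proves the claim when $\ell\le2^{141}\rho_0^{-1}\kappa^{-1/2}$.

Otherwise, the $141$ radii $2^{-a}\rho_0\ell$, for $1\le a\le141$, are admissible and smaller than $\ell$. At one of them, say $\rho$, some index dominates. By the definition of $\ell$, that index is $0$ or $1$. It is not $0$, because

$$
\delta_0<(\delta_1+\delta_2)/\kappa\le\delta_1\rho+\delta_2\rho^2.
$$

So it is $1$, and $\delta_2\le\delta_1/\rho$. Hence $\kappa\delta_0<2\delta_1/\rho\le16\delta_0/(\rho r)$. This gives $r\le16/(\kappa\rho)\le C/(\kappa\ell)$, proving (5).

If $\ell\ge\theta$, then (1), Jensen's inequality and (5) give

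$$
\int_0^1W_S(R'_t)\,dt\le\sqrt{CS/(\kappa\ell)}\le C\theta.
$$

This covers the transversal type. From now on the type is $(\ell,m,u)$ with $\ell<\theta$.

**(iii) A vertical shift creates two crossings.** Let $(i,i')\in R'_t$ and put $g=\Delta^{(m-2)}$. Order the pair so that $g''(t)=\delta_m>0$.

Expand $g(t\pm\ell)$ about $t$, through the term containing $\Delta^{(4)}(t)$. The quadratic term equals $v/2$. There are at most four other terms, and by domination each has modulus at most $\delta_k\ell^{k+2-m}<v/100$. By (4) and $M\ell^4\le\delta_m\ell^m$, the remainder is at most

$$
C_1M\ell^{7-m}\le C_1\ell v\le v/100.
$$

So $|g(t)|<v/100$ and $g(t\pm\ell)\ge0.45v$. In particular,

$$
g(t)<u<\min\{g(t-\ell),g(t+\ell)\}.\tag{6}
$$

**(iv) Counting matchings.** Divide $[0,1]$ into intervals $T$ of length $\ell$. Let $G_T$ be the set of pairs that belong to $R'_t$ for a positive-measure set of $t\in T$. It is a symmetric measurable graph on $\mathcal I$. By Fubini's theorem, for almost every $t\in T$ we have $R'_t\subset G_T$ up to a $\mu^2$-null set.

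Take any $i_1,\dots,i_n\in\mathcal I$, with $n\ge2$ and repetitions allowed. For each $T$, let $\mathcal M_T$ be a collection of disjoint index pairs $\{a,b\}$ with $(i_a,i_b)\in G_T$. We claim that, for an absolute constant $c_0$,

$$
\sum_T|\mathcal M_T|\le Cn^{3/2}\log^{c_0}(2n).\tag{7}
$$

For each matched pair, choose a time $t\in T$ and an order for which (6) holds. Consider the $2n$ functions $g_a=f_{i_a}^{(m-2)}$ and $\tilde g_a=g_a+u$. Add small constants to make them all distinct, while preserving the finitely many strict inequalities between them given by (6). Their graphs are distinct irreducible algebraic curves of degree at most seven. Apply the Cutting Theorem to these graphs.

For a matched pair ordered as $(a,b)$, the graphs of $g_a$ and $\tilde g_b$ meet twice above $[t-\ell,t+\ell]$. The two portions above this interval cannot each lie in a single arc. So one portion contains an endpoint of an arc of its own graph. Charge the pair to that arc endpoint.

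An arc endpoint is charged at most once for each $T$, because the pairs in $\mathcal M_T$ are disjoint. It is charged only from intervals within distance $\ell$ of its abscissa, and there are at most four of these. Each arc has at most two endpoints, so (7) follows.

**(v) Removing points of high degree.** The *degree* of a point in a graph is the $\mu$-measure of its neighbors. Put $G_{T,0}=G_T$. Let $U_{T,k}$ be the set of points of degree greater than $2^{-k-1}$ in $G_{T,k}$. Obtain $G_{T,k+1}$ by deleting all pairs that meet $U_{T,k}$. Then all degrees in $G_{T,k}$ are at most $2^{-k}$, and

$$
\mu(U_{T,k})\le2^{k+1}\mu^2(G_{T,k}).\tag{8}
$$

Sample $n=\max\{2,2^k\}$ points independently from $\mu$. Let $\mathcal M_T$ consist of the index pairs that form an edge of $G_{T,k}$ with no other sampled point adjacent to either end. These pairs are disjoint.

A given index pair belongs to $\mathcal M_T$ with probability at least $e^{-2}\mu^2(G_{T,k})$. This is immediate for $n=2$, and for $n>2$ it follows from $(1-2/n)^{n-2}\ge e^{-2}$. Taking expectations in (7) and dividing by $\binom n2$ gives, whenever $2^k\le2\kappa$,

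$$
\sum_T\mu^2(G_{T,k})\le CL\,2^{-k/2},\qquad L=\log^{c_0}(4\kappa).\tag{9}
$$

Choose $k$ with $(\theta/\ell)^2\le2^k<2(\theta/\ell)^2$. Then $2^k\le2\kappa$. Every pair in $G_T$ either meets $\bigcup_{a<k}U_{T,a}$ or belongs to $G_{T,k}$.

By (2), (8) and (9), pairs of the first kind contribute to $\int W_S(R'_t)\,dt$ at most

$$
2\ell\sum_T\sum_{a<k}\mu(U_{T,a})\le CL\,\ell\,2^{k/2}\le CL\theta.
$$

By (1), Jensen's inequality, (5) and (9), pairs of the second kind contribute at most

$$
\left(S\cdot\frac C{\kappa\ell}\sum_T\mu^2(G_{T,k})\right)^{1/2}
\le\left(\frac{CL\theta^3}{\ell\,2^{k/2}}\right)^{1/2}\le CL\theta.
$$

Summing over the types proves the lemma. ∎

### 6.3 Proof of Theorem 4, Part 1

**Reduction to finite $\mathcal J$.** Choose increasingly fine finite partitions that generate the Borel sets of $\mathcal J$. The distances $d_o^{(n)}$ and $d_c^{(n)}$ for the corresponding discretized effects increase to $d_o$ and $d_c$. The sets $\{d_c^{(n)}>\lambda d_o+1/\lambda\}$ increase to $V_{\mathcal I}$, and each is contained in $\{d_c^{(n)}>\lambda d_o^{(n)}+1/\lambda\}$. By monotone convergence, we may assume that $\mathcal J$ is finite.

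We may also assume $\lambda\ge C_2K$ for a large constant $C_2=C_2(\Lambda)$. Otherwise the bound follows from $W_S\le1$.

**The random curves.** Let $(z,w)$ be a uniformly random orthonormal pair in $(\mathbb R^2)^K$. Put

$$
z(t)=\frac{z+tw}{\sqrt{1+t^2}},\qquad w(t)=\frac{w-tz}{\sqrt{1+t^2}},\qquad\gamma_h(t)=|z_h(t)|^2.
$$

For each $t$, the pair $(z(t),w(t))$ has the same law as $(z,w)$. The vector $\gamma(t)$ is uniform on the simplex, because squared norms of independent planar Gaussians are independent exponentials.

Independently, let $\xi\in\mathbb R^{\mathcal J}$ have independent Cauchy coordinates of scale $1/2$. For any vector $v$, the variable $\langle\xi,v\rangle$ is distributed as $\|v\|_1/2$ times a standard Cauchy variable. Define

$$
f_i(t)=\langle\xi,P_{\gamma(t)}(J\mid i)\rangle
=\frac{\sum_h|z_h+tw_h|^2\,b_h(i)\,\langle\xi,\alpha_h(i)\rangle}{\sum_h|z_h+tw_h|^2\,b_h(i)}.
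$$

These functions have the form required by Lemma 9.

**Violating pairs usually lie in $R_t$.** Fix $t\in[0,1]$ and condition on $z(t)$, whose blocks are almost surely nonzero. Fix a pair in $V_{\mathcal I}$ for the distribution $\gamma(t)$, and put

$$
\chi=\big\langle\xi,\ P_{\gamma(t)}(J\mid\mathrm{man}(i))-P_{\gamma(t)}(J\mid\mathrm{man}(i'))\big\rangle .
$$

For some $C_3=C_3(\Lambda)\ge1$, each of the following has conditional probability at least $0.9$:

$$
\delta_0\le10d_o,\qquad|\chi|\ge d_c/10,\qquad M\le C_3,\qquad|\chi|\le\delta_0+C_3K(\delta_1+\delta_2).\tag{10}
$$

The first two follow from the Cauchy law.

For the third, $P_{\gamma(s)}(J\mid i)$ is a vector-valued quadratic polynomial divided by $B_i(s)$. The numerator has $\ell_1$ norm $B_i(s)\le5\Lambda$ on $[-1,2]$, so its coefficients have bounded norm. The derivatives of the quotient up to order four therefore have $\ell_1$ norm at most $C$. Apply the Cauchy tail bound five times.

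For the fourth, condition also on $\xi$ and apply Lemma 8 to $(z(t),w(t))$. The vector $z(t)+sw(t)$ is proportional to $z+\frac{t+s}{1-ts}w$. So the function in that lemma is $F(s)=\Delta\big(\frac{t+s}{1-ts}\big)$ near $s=0$. The chain rule gives $|F'(0)|\le2\delta_1$ and $|F''(0)|\le4(\delta_1+\delta_2)$.

All four statements in (10) thus hold with probability at least $1/2$. Suppose they hold. Since $\lambda\ge200$ and $d_c>\lambda d_o$, we have $\delta_0\le d_c/20$. Hence

$$
\delta_1+\delta_2\ge\frac{d_c}{20C_3K}>\frac{\lambda\delta_0}{200C_3K}+\frac1{20C_3K\lambda}.
$$

Put $\kappa=\lambda/(200C_3K)$ and $N=\lambda^2$. If $C_2$ is large enough, then $2\le\kappa\le N$ and $1/N\le M\le N$. So the pair lies in $R_t$.

**Conclusion.** Given $z(t)$, every pair in $V_{\mathcal I}$ lies in $R_t$ with probability at least $1/2$. Integrate this over the within-cell pairs of any fixed partition, and then take the supremum over partitions. This gives

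$$
W_S\big(V_{\mathcal I}\text{ at }\gamma(t)\big)\le2\,\mathbb E\big[W_S(R_t)\mid z(t)\big].
$$

Take expectations and integrate over $t$. Since each $\gamma(t)$ is uniform, Lemma 9 yields

$$
\mathbb E_\gamma W_S(V_{\mathcal I})\le2\,\mathbb E\int_0^1W_S(R_t)\,dt\le C(KS/\lambda)^{1/3}\log^c\lambda.\qquad∎
$$

## 7 SUPPLEMENTARY MATERIAL: QUANTITATIVE COARSENING OF EFFECTS

We prove Part 2 of Theorem 4. By (1) and Jensen's inequality, it suffices to show that a fixed pair $(j,j')$ lies in $V_{\mathcal J}$ with probability at most $12\Lambda\sqrt K/\lambda$. Put $\eta=2\Lambda/\lambda$. We may assume $\eta\le1/2$.

**(i) A scalar estimate.** Let $g_1,\dots,g_K$ be independent Gamma variables with arbitrary scales. Suppose all have shape one, except possibly one of shape two. We claim that for any nonzero $v\in\mathbb R^K$,

$$
\Pr\Big(\Big|\sum g_hv_h\Big|\le\eta\sum g_h|v_h|\Big)\le3\eta\sqrt K.\tag{11}
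$$

Absorb the scales into $v$. If $v$ does not have entries of both signs, the probability is zero. Otherwise let $X$ and $Y$ be the sums of $g_h|v_h|$ over the positive and negative entries. The event implies

$$
|\log(X/Y)|\le\log\frac{1+\eta}{1-\eta}\le3\eta.
$$

The sum $\Gamma=\sum_{v_h>0}g_h$ is a Gamma variable of integer shape $n\le K$. It is independent of $(X/\Gamma,Y)$, because a sum of independent unit-scale Gamma variables is independent of their proportions. By Stirling's bound, the density of $\log\Gamma$ is at most

$$
\frac{n^ne^{-n}}{(n-1)!}\le\sqrt{\frac n{2\pi}}.
$$

Given $(X/\Gamma,Y)$, the event confines $\log\Gamma$ to an interval of length $6\eta$. This proves (11).

**(ii) Integration over causes.** Write $\gamma=g/\sum_hg_h$ with independent standard exponentials $g_h$. Put

$$
v_h(i)=b_h(i)\big(\alpha_h(j\mid i)-\alpha_h(j'\mid i)\big),
$$

$$
L_i=\sum_hg_hv_h(i),\qquad Z_i=\sum_hg_h|v_h(i)|,\qquad Z=\int Z_i\,d\mu.
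$$

The variable $Z$ is a linear combination of the $g_h$ with finite nonnegative coefficients. If it vanishes identically, then $d_c=0$ and there is nothing to prove. Otherwise $Z>0$ almost surely.

Since $1\le b_h\le\Lambda$,

$$
d_c\sum_hg_h\le Z,\qquad d_o\sum_hg_h\ge\Lambda^{-1}\int|L_i|\,d\mu.
$$

So $d_c>\lambda d_o$ implies $\int|L_i|\,d\mu<\eta Z/2$. Writing $E_i=\{|L_i|\le\eta Z_i\}$, this in turn implies $\int Z_i\mathbf 1_{E_i}\,d\mu\ge Z/2$. Hence

$$
\Pr(d_c>\lambda d_o)\le2\int\sum_h|v_h(i)|\ \mathbb E\Big[\frac{g_h}Z\mathbf 1_{E_i}\Big]\,\mu(di).\tag{12}
$$

Now use $1/Z=\int_0^\infty e^{-\tau Z}d\tau$. Reweighting the law of $g$ by $g_he^{-\tau Z}$ and normalizing gives independent Gamma variables of the kind in (i). So whenever $v(i)\ne0$,

$$
\mathbb E\big[g_he^{-\tau Z}\mathbf 1_{E_i}\big]\le3\eta\sqrt K\ \mathbb E\big[g_he^{-\tau Z}\big].
$$

Integrating over $\tau$ and substituting in (12) gives

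$$
\Pr(d_c>\lambda d_o)\le6\eta\sqrt K\ \mathbb E\int\frac{Z_i}Z\,d\mu=\frac{12\Lambda\sqrt K}\lambda.\qquad∎
$$

## 8 SUPPLEMENTARY MATERIAL: THE SHARPNESS THEOREM

Choose signs $\sigma_h=\pm1$ with $|\sum\sigma_h|\le1$, and put $m=\sum\gamma_h\sigma_h$. The second moments of the uniform distribution on the simplex give

$$
\mathbb Em^2=\frac{(\sum\sigma_h)^2+K}{K(K+1)}\le\min\{1/K,1/3\}.
$$

With probability at least $1/2$, therefore, $m^2\le\min\{2/K,2/3\}$. We work on this event.

For $\tau=\pm1$, put $\beta_h^\tau=1+\tau\sigma_h/2$. The averages of $\sigma_h/\beta^\tau_h$ with weights proportional to $\gamma_h\beta_h^\tau$ and to $\gamma_h$ are, respectively,

$$
\varphi_\tau=\frac m{1+\tau m/2},\qquad\psi_\tau=\frac43\Big(m-\frac\tau2\Big).
$$

Direct calculation gives

$$
\tau(\varphi_\tau-\psi_\tau)=\frac{2(1-m^2)}{3(1+\tau m/2)}\ge\frac4{27}.\tag{13}
$$

Let $\Omega=[-1,1]\times\{\pm1\}$ carry the uniform probability measure, and write its points as $(r,\tau)$.

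**The system for causes.** Take $\mathcal I=\Omega$ with $\mu$ uniform, and $\mathcal J=\{0,1\}$. Let $I$ have density $\beta^\tau_h$ with respect to $\mu$ given $H=h$, and put

$$
P(J=1\mid(r,\tau),h)=\frac12+\frac r{4K}+\frac{\sigma_h}{32\beta_h^\tau}.
$$

The observational and manipulated probabilities of $J=1$ are

$$
O=\frac12+\frac r{4K}+\frac{\varphi_\tau}{32},\qquad O^{\rm man}=\frac12+\frac r{4K}+\frac{\psi_\tau}{32}.
$$

The distances $d_o$ and $d_c$ are the absolute differences of these values. Given $\tau$, the value $O$ is uniform on an interval of length $L=1/(2K)$. The two intervals are offset by

$$
\frac{|\varphi_+-\varphi_-|}{32}=\frac{m^2}{32(1-m^2/4)}\le\frac L4.
$$

**The system for effects.** Take $\mathcal I=\{\pm1\}$ and $\mathcal J=\Omega$, with $\mu$ and $\nu$ uniform. Let $P(I=i\mid h)=\beta_h^i/2$. Define densities with respect to $\nu$ by

$$
\alpha_h((r,\tau)\mid-1)=1,\qquad\alpha_h((r,\tau)\mid+1)=1+\frac r{2\sqrt K}+\frac{\tau\sigma_h}{32\beta_h^+}.
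$$

These are positive and integrate to one. At $i=+1$, the observational and manipulated densities are

$$
O=1+\frac r{2\sqrt K}+\frac{\tau\varphi_+}{32},\qquad O^{\rm man}=1+\frac r{2\sqrt K}+\frac{\tau\psi_+}{32}.
$$

The distances $d_o$ and $d_c$ are half the absolute differences of these values. Given $\tau$, the value $O$ is uniform on an interval of length $L=1/\sqrt K$. The two intervals are offset by $|\varphi_+|/16\le|m|/8\le L/4$.

**The partitions.** In either system, cut the union of the two intervals into $S$ equal pieces, and partition $\Omega$ by the piece containing $O$. Within a cell, $O$ varies by at most $5L/(4S)$. This gives the stated bounds on $d_o$.

Let $x_A$ and $y_A$ be the masses of the two signs $\tau$ in a cell $A$. The intervals overlap in at least three quarters of their length. So a within-cell pair has opposite signs with probability

$$
\sum_A\frac{2x_Ay_A}{x_A+y_A}\ge\sum_A\min\{x_A,y_A\}\ge\frac38.
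$$

By (13), $\tau(O-O^{\rm man})\ge1/216$ in both systems. For a pair with opposite signs, the absolute differences in $O$ and in $O^{\rm man}$ therefore sum to at least $1/108$. Hence $d_c+d_o\ge1/216$.

Finally, in the first system the observational distributions form a segment, which has dimension one. A translation in $r$ matches a positive-measure set of points with $\tau=+1$ to points with $\tau=-1$ and the same value of $O$. Every matched pair has $d_o=0<d_c$, and removing a null set cannot remove all these pairs. ∎
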